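# The Length of Descents for Uniform Task Assignment on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristics for task assignment repeatedly move one module to another processor so as to lower the total cost. We ask how many such moves are needed to reach a local optimum when the task graph is a tree and the costs are uniform, meaning that communication and interference costs do not depend on the processors. For $n$ modules and two processors, $O(n^2)$ moves are known to suffice in any order.

We show that with three processors, steepest descent can take $2^{\Omega(n)}$ moves, with constant probability from a random start. With ten processors and a suitable start, cyclic descent can take $2^{\Omega(n)}$ moves, and random descent $2^{\Omega(\sqrt n)}$ moves with high probability. These examples have bounded degree and no interference. We then prove that a short descent nevertheless exists: for any uniform instance on a tree with $m$ processors, some sequence of at most $15mn^4$ improving moves leads from any given assignment to a local optimum. For nonuniform costs this fails even on a path.

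## 1 Introduction

The cost of running a distributed program depends on where its modules are placed. Finding the best placement is NP-hard, so it is common to start from some placement and improve it one module at a time. Tao, Narahari and Zhao [11] proposed three heuristics of this kind. When restricted to improving moves of single modules, they suggest three selection rules:

- *The steepest rule*, from tabu search. Make a move of largest gain.
- *The cyclic rule*, from stochastic probe. Sweep repeatedly through a fixed list of all modules. Each module in turn makes its best move, if that move is improving.
- *The random rule*, from simulated annealing at zero temperature with uniform proposals. Choose uniformly among the improving moves.

Formally, let $G=(V,E)$ be a task graph with $n$ modules, and let $[m]$ be the set of processors. An assignment $\pi:V\to[m]$ pays an execution cost $X(u,\pi(u))$ for each module $u$, and a cost for each edge. In the *nonuniform* model, the cost of an edge is any function of the two processors used. In the *uniform* model, an edge $uv$ has a communication cost $C(u,v)$ if $\pi(u)\ne\pi(v)$, and an interference cost $I(u,v)$ otherwise. The case $I=0$ is Stone's model [10], also known as the ferromagnetic Potts model with external fields.

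A *move* reassigns one module. Its *gain* is the decrease in total cost, and it is *improving* if the gain is positive. A *descent* is a sequence of improving moves. A *local optimum* is an assignment with no improving move.

The complexity results and the heuristics in [11] are treated separately. We connect them by asking whether descent is fast on task graphs for which the problem is easy. Trees are the basic case, since dynamic programming solves them in $O(m^2n)$ time [1].

The closest earlier work concerns general valued constraints, which correspond to the nonuniform model. Kaznatcheev, Cohen and Jeavons [5] proved that every descent on a tree has $O(n^2)$ moves when $m=2$. They also gave a path with $m=3$ on which some descent is exponentially long. Haken and Luby [3] showed that steepest descent can be exponential for $m=2$. Cohen, Cooper, Kaznatcheev and Wallace [2], and Kaznatcheev and van Marle [6], obtained examples of small pathwidth by way of paths with larger domains. Kaznatcheev and Vazquez Alferez [7] reached pathwidth two for $m=2$. Monien and Tscheuschner [8] gave Max-Cut instances of degree four on which every descent from a given start to a local optimum is exponential. All of these exponential examples use cycles or nonuniform costs. We know of no corresponding result for uniform costs on trees.

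In the first part of this paper we show that all three rules can be slow on trees, even in Stone's model. For the steepest rule three processors suffice, which is best possible by [5]. This bound also applies to the tabu search of [11] with its swaps and its random start. In the second part we show that uniform costs on a tree always permit a short descent, whatever the interference costs, while nonuniform costs do not.

Section 2 contains the lower bounds, Section 3 treats the existence of short descents, and Section 4 gives concluding remarks.

## 2 Long Descents

Our constructions use two devices familiar from [2,3,6,7]. Each level of a construction multiplies the number of moves of the level above it, and a move is postponed under the steepest rule by giving it a small gain. The difficulty is to achieve this on a tree whose edges can only test whether two processors are equal.

### 2.1 Problem reformulation

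In a uniform instance, give the edge $uv$ the *weight* $J(u,v)=C(u,v)-I(u,v)$. Up to an additive constant, the total cost is

$$\sum_{u\in V}X(u,\pi(u))-\sum_{uv\in E:\ \pi(u)=\pi(v)}J(u,v).$$

Define the current *price* of processor $j$ for module $u$ as

$$X(u,j)-\sum_{v:\ uv\in E,\ \pi(v)=j}J(u,v).$$

The gain of a move is the price of the old processor minus the price of the new one. A module is *stable* if it has no improving move. Throughout Section 2 we have $I=0$, so the weights are the communication costs.

### 2.2 The steepest rule

**Theorem 1** *For every $k\ge1$ there is a uniform instance with three processors, no interference and $O(k)$-bit integer costs, on a tree with $2k+1$ modules and maximum degree at most 3, with the following property. From a uniformly random assignment, the steepest rule makes at least $(7/6)^k$ moves with probability at least $1/9$.*

**Proof:** We first define words $w_0,\dots,w_k$ over $\{1,2,3\}$ in which consecutive letters differ. Let $w_0=(1,2)$. Given $w_{i-1}$, let $(a_i,b_i)$ be a most frequent ordered pair of consecutive letters, and let $c_i$ be the third letter. Form $w_i$ by inserting $c_i$ in the middle of every occurrence of $(a_i,b_i)$. There are six ordered pairs, so $w_k$ has at least $(7/6)^k$ consecutive pairs. Note that $a_1=1$.

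The tree consists of a path $u_0,\dots,u_k$ and a leaf $h_i$ attached to $u_i$ for each $i\ge1$. We call $\{u_i,h_i\}$ *level $i$*. Put $W_i=(k+2)12^{k-i}$ and

$$J(u_{i-1},u_i)=12W_i,\qquad J(u_i,h_i)=4W_i.$$

The execution costs are $X(u_0,2)=0$, $X(u_0,1)=X(u_0,3)=12W_1+1$, and

| | $a_i$ | $b_i$ | $c_i$ |
|---|---|---|---|
| $u_i$ | $6W_i$ | $14W_i$ | $0$ |
| $h_i$ | $i+1$ | $0$ | $6W_i$ |

Ignoring $u_{i+1}$, the prices for $u_i$ in units of $W_i$ are as follows.

| $\pi(u_{i-1})$ | $\pi(h_i)$ | price of $a_i$ | price of $b_i$ | price of $c_i$ |
|---|---|---|---|---|
| $a_i$ | any | $\le-6$ | $\ge10$ | $\ge-4$ |
| $c_i$ | any | $\ge2$ | $\ge10$ | $\le-12$ |
| $b_i$ | $b_i$ | $6$ | $-2$ | $0$ |
| $b_i$ | not $b_i$ | $\ge2$ | $2$ | $\le0$ |

In each row the minimum wins by at least 2, and $u_{i+1}$ changes one price by only 1. Hence the cheapest processor for $u_i$ is $\pi(u_{i-1})$, except in the last row, where it is $c_i$. The cheapest processor for $h_i$ is $a_i$ if $u_i$ is on $a_i$, and $b_i$ otherwise. For $u_0$ it is always 2.

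The steepest rule moves modules only to their cheapest processors. Call the move of $h_i$ from $a_i$ to $b_i$, while $u_i$ is on $c_i$, *small*. Its gain is $i+1$. Every other move of $u_i$ or $h_i$ to its cheapest processor gains at least $W_i\ge k+2$, and we call it *large*.

With probability $1/9$, both $u_0$ and $u_1$ start on processor 1. Then $u_1$ stays there until $u_0$ moves, and the move of $u_0$ has gain 1. So $u_0$ moves exactly when all other modules are on their cheapest processors.

Call level $i$ *quiet* if $\pi(u_i)=\pi(u_{i-1})$ and $h_i$ is on its cheapest processor. Call it *waiting* if $h_i$ is on $a_i$, $u_i$ is on $c_i$, and $u_{i-1}$ is on $b_i$ or $c_i$. Just before $u_0$ moves, all levels are quiet.

Suppose that $u_{i-1}$ moves from $x$ to $y$ while levels $i,\dots,k$ are quiet. Then $u_i$ has a large move. It goes to $c_i$ if $(x,y)=(a_i,b_i)$, and to $y$ otherwise. This repeats down the path, so each of $u_i,\dots,u_k$ moves once. When the large moves are exhausted, each of these levels is quiet or waiting.

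The steepest rule next makes the small move at the deepest waiting level $j$, if there is one. If $u_{j-1}$ is on $c_j$, the level becomes quiet. If $u_{j-1}$ is on $b_j$, then $u_j$ moves to $b_j$, the level becomes quiet, and the previous paragraph applies to the levels below it.

By induction, $u_{i-1}$ moves only when levels $i,\dots,k$ are quiet. Starting just before the move of $u_0$, the sequence of processors visited by $u_i$ is therefore exactly $w_i$. In particular, $u_k$ moves at least $(7/6)^k$ times. ∎

Unless its stop criterion interrupts it, the tabu search of [11] makes the same moves. During its first descent, each improving move gives the best cost seen so far, so the aspiration level overrides the tabu list. Without interference, the gain of a swap is at most the sum of the gains of its two constituent moves. The neighborhood $S_3$ of [11] admits a swap only if one of these gains is negative, and then the other move alone is better.

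### 2.3 The cyclic and random rules

These rules do not postpone a move because its gain is small. We therefore need a tree in which each level is forced to wait for the level below it.

**Theorem 2** *For every $k\ge2$ there are two uniform instances with ten processors, no interference and $O(k)$-bit integer costs, on trees of maximum degree 6, such that:*

*(a) The first has $n=10k+1$ modules. For every list of the modules there is a start from which the cyclic rule makes at least $2^k-n^2$ moves.*

*(b) The second has $n=O(k^2)$ modules, and a start from which the random rule makes at least $2^k$ moves with probability at least $1-16\cdot3^{-k}$.*

**Proof:** We build a rooted tree depending on an integer $L\ge1$. A processor not listed for a module is barred to it by a sufficiently large execution cost.

*Construction.* A *relay* is a module with one parent and one child. It has some *reset* processors of cost 2, some *trigger* processors of cost 4, and one *return* processor of cost 0. The edge to its child weighs 3 less than the edge to its parent. A *terminal* is a leaf whose parent is a relay. It has the same resets and return as that relay, at the same costs, and no triggers.

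Put $W_i=(L+5)26^{k-i}$ for $1\le i\le k$. Split the processors into two ordered families of five, one belonging to the odd levels and one to the even levels. When discussing level $i$, we write $p_0,\dots,p_4$ for its own family and $q_0,\dots,q_4$ for the other. Level $i$ has the following parts.

- A *center* $u_i$. Its costs on $p_0,\dots,p_4$ are $0,7W_i,6W_i,3W_i,2W_i$, and its cost on $q_0$ and $q_2$ is $41W_i$.
- Four *timers*. Timer $j$, for $1\le j\le4$, is a path of $L$ relays followed by a terminal. It has resets $q_0,q_2$, trigger $p_{j-1}$ and return $p_j$. Its first relay is a child of $u_i$, joined by an edge of weight $10W_i$.
- A *link*, which is a relay with resets $p_0,p_2$, triggers $p_1,p_3$ and return $q_4$. It is a child of $u_i$, joined by an edge of weight $2W_i$. Its own child is $u_{i+1}$, or a terminal if $i=k$.

There are $k(4L+6)+1$ modules, and every edge weighs more than 4. For $i>1$, the edge above $u_i$ weighs $52W_i-3\ge50W_i$.

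A level is *idle* if its center is on $p_4$ and its other modules are on their returns. It is *started* if its center is on $p_0$, all its timer modules are on one common reset, and its link is on its return. Initially level 1 is started, the other levels are idle, and the last terminal is on its return.

*The intended run.* A started level passes through stages $j=0,1,2,3$. Stage $j$ begins with the center on $p_j$, and two activities proceed concurrently.

1. Timer $j+1$ passes its trigger down and then its return up. This takes $2L+1$ moves, after which we say that it has *returned*.
2. The link moves to $p_j$.
   - If $j$ is even, $u_{i+1}$ follows it to this reset, and so do all modules of the four timers of level $i+1$.
   - If $j$ is odd, the departure of the link from the reset causes level $i+1$ to become started. When that level is idle again, the link moves to its return.

For $i=k$, the last terminal simply follows the link to a reset and goes back to its return when the link leaves. When both activities are complete, the center moves to $p_{j+1}$. After stage 3 the level is idle.

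Each stage contains a *race*. It is won if the link's move to $p_j$, and for even $j$ the entire reset, is completed before timer $j+1$ returns.

We claim that, until a race is lost, the improving moves are exactly the next moves of the intended run. We verify this inductively for each kind of module.

A terminal follows its parent to a reset and goes to its return when the parent leaves. It has no other improving move.

A relay always shares its processor with a neighbor during the run. As all weights exceed 4, it can gain only by moving to the processor of its other neighbor. If its parent is on $a$ and its child on $b\neq a$, and neither processor is barred to it, the price of $a$ minus the price of $b$ is

$$
\begin{cases}
-1&\text{if }(a,b)=(\text{reset},\text{return}),\\
-1&\text{if }(a,b)=(\text{trigger},\text{reset}),\\
+1&\text{if }(a,b)=(\text{trigger},\text{return}).
\end{cases}
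$$

These are the only pairs that occur. Thus resets and triggers travel down, returns travel up, and no step is reversed.

For the center we measure prices in units of $W_i$. Put

$$(v_0,\dots,v_4)=(0,-3,-4,-7,-8).$$

For $j\ge1$, $v_j$ is the price of $p_j$ when timer $j$ is the only neighbor there. There are five situations.

- *The level is idle and the parent, if any, is not on a reset.* Then $p_4$ has price at most $-8$ and every other price is at least $-7$. The center is stable.
- *The parent is on a reset $q$.* Then $q$ has price at most $-9$ and every other price is at least $-8$. The only improving move from $p_4$ is to $q$, where the center is stable.
- *The parent has just left $q$ for a trigger.* All four timers are on $q$, because the preceding race was won. So $q$ has price 1, $p_0$ has price 0, and every other price is at least 2. The only improving move is to $p_0$.
- *In stage $j$, timer $j+1$ has not returned.* The current price is at most $v_j$. The resets and all $p_l$ with $l>j$ have positive price. For $l<j$, the price of $p_l$ is $v_l$, or $v_l-2$ if the link is still there. The latter requires that $j$ be odd and $l=j-1$. All these prices exceed $v_j$, so the center is stable.
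- *In stage $j$, timer $j+1$ has returned.* The only possible improvement is to $p_{j+1}$, of price $v_{j+1}$. For even $j$ the link is on $p_j$, and the move is improving because $v_{j+1}<v_j-2$. For odd $j$ the link has already reached $p_j$, and $v_j-2<v_{j+1}<v_j$. So the move is improving exactly when the link has left again.

This proves the claim. If no race is lost, each run of a level $i<k$ contains two runs of level $i+1$. Level $k$ then runs $2^{k-1}$ times, and the descent has at least $2^k$ moves.

*Part (a).* Take $L=1$, and first use a list in which parents precede children. The link's move and any reset are completed in the sweep in which the stage begins. The timer returns only in the next sweep, so every race is won. Let $\sigma_t(u)$ be the processor of $u$ after $t$ sweeps of this run.

Now take any list. Put $\delta(\text{root})=n$. For a child $v$ of $u$, put $\delta(v)=\delta(u)$ if $u$ precedes $v$ in the list, and $\delta(v)=\delta(u)-1$ otherwise. Start each module $u$ on $\sigma_{\delta(u)}(u)$. By induction, at its $t$-th turn $u$ sees its parent as in $\sigma_{\delta(u)+t}$ and its children as in $\sigma_{\delta(u)+t-1}$. This is what it saw at turn $\delta(u)+t$ of the first run, so it acts in the same way. At most $n^2$ moves of the first run are omitted.

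*Part (b).* Take $L=14k$. In a race, the timer needs $2L+1$ moves. It competes with at most four sequences of at most $L+3$ moves each, consisting of the link, the next center and one of that center's timers.

Fix one such sequence. While it and the timer are both unfinished and no race has been lost, each has exactly one improving move, and the two moves are equally likely. Hence the probability that the timer finishes first in this period is at most the probability of at most $L+2$ heads in $3L+3$ fair tosses.

By Hoeffding's inequality [4], the probability of at most $N/2-t$ heads in $N$ fair tosses is at most $e^{-2t^2/N}$. Since $L\ge20$, this gives

$$\exp\left(-\frac{(L-1)^2}{6(L+1)}\right)\le e^{-L/7}=e^{-2k}.$$

The intended run has fewer than $2^{k+2}$ races. The probability that some race is lost is therefore at most $2^{k+4}e^{-2k}\le16\cdot3^{-k}$. ∎

## 3 Short Descents

The proof of Theorem 2 depends on winning races. We now show that no uniform construction on a tree can make every descent to a local optimum exponentially long.

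### 3.1 Uniform task assignment

**Theorem 3** *Consider a uniform instance on a tree, with arbitrary execution costs and arbitrary communication and interference costs on its edges. From every assignment there is a descent to a local optimum with at most $15mn^4$ moves. If the maximum degree is $d$, this descent moves each module at most $(d+1)2^dm$ times.*

**Proof:** Call an edge *attractive* if $J\ge0$ and *repulsive* otherwise. A stable module $v$ remains stable in each of the following events, since its current price does not rise and no other price falls.

- **(S1)** A neighbor across an attractive edge moves to $\pi(v)$.
- **(S2)** A neighbor across a repulsive edge, currently on $\pi(v)$, is placed anywhere.

Root the tree. An improving move of $v$ is *dependent* if it goes to the processor of its parent $u$ and has gain at most $J(u,v)$. Such a move improves only because the parent is there, and it requires an attractive edge. Our aim is to prevent the parent from leaving while the child relies on it in this way.

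*The descent.* We use three recursive procedures, with all choices resolved by a fixed order.

> **Run**$(v)$:
> 1. Call Answer$(w)$ for every child $w$ of $v$.
> 2. If $v$ is stable, return. Otherwise make an improving move of $v$, not dependent if possible, and go to Step 1.
>
> **Answer**$(v)$, where $v$ has parent $u$:
> 1. If $uv$ is repulsive and $\pi(v)=\pi(u)$, return.
> 2. Call Run$(v)$. If $v$ moved in this call and its last move was dependent, cancel that move and all later moves.
>
> **Finish**$(v)$: Call Run$(v)$, and then Finish$(w)$ for every child $w$ of $v$.

Our descent consists of the moves of Finish(root) that are never cancelled. Each cancellation removes a suffix of the moves made so far, so what remains is a descent. The procedures terminate by induction on the height of $v$, since each repetition of Run$(v)$ lowers the cost.

Say that $v$ is *answered* if Answer$(v)$ would have no net effect. This depends only on the assignment of the subtree of $v$ and of its parent. We claim that just after Answer$(v)$, the module $v$ is answered and one of the following holds.

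- **(A)** The edge to its parent is repulsive, and they share a processor.
- **(B)** Its children are answered and it is stable.
- **(C)** Its children are answered, its only improving move is dependent, and Run$(v)$ would make this move and no other move of $v$.

Indeed, by induction on the height, Step 1 of Run$(v)$ leaves all children answered. If Answer$(v)$ returns at once, we have (A). If it calls Run$(v)$ and cancels nothing, we have (B). If it cancels, it restores the moment just after Step 1 at which the dependent move was chosen. A new call of Run$(v)$ would replay the cancelled moves, so we have (C). In each case a second call of Answer$(v)$ has no net effect.

*The final assignment is a local optimum.* After the call of Run$(v)$ that opens Finish$(v)$, the module $v$ is stable, and neither it nor its parent moves again. A child $w$ can move later only in the call of Run$(w)$ that opens Finish$(w)$. In case (A), $v$ stays stable by (S2). In case (B), $w$ does not move. In case (C), $v$ stays stable by (S1).

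*Marks.* Give each move of $v$ in the descent a *mark*, equal to the price of its destination at that time. There is one modification. If the move goes to the parent's processor across an attractive edge but is not dependent, we omit the parent's term from the price. Such a move gains more than the weight of that edge. So in every case the mark is strictly below the price of the processor that $v$ leaves.

Consider two consecutive moves of $v$, the first going to $j$. The second has a smaller mark than the first, unless the price of $j$ at the second move exceeds the first mark. That would require one of four events.

1. *The parent, across an attractive edge, was counted in the first mark and has left $j$.* Then the first move was dependent. If it was made in Finish$(v)$, the parent never moves again. If it was made in Answer$(v)$, it was followed by another move of $v$ in the same call. That move leaves the parent's processor, so this call does not cancel it. A cancellation at an ancestor removes the whole call or none of it. Hence the parent does not move between the two moves, and this event is impossible.

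2. *A child $w$, across an attractive edge, was on $j$ at the first move and has left.* Just before the first move, $w$ satisfied (B) or (C). Just after it, $w$ is stable. In case (B) this is (S1). In case (C), its only improving move has lost the support on which it depended, and no other move has become better. The children of $w$ are answered, so $w$ does not move before $v$ moves again. This event is also impossible.

3. *The parent, across a repulsive edge, is on $j$ at the second move but was not at the first.* The second move is then the first move of $v$ in a call that begins with $v$ and its parent together. Answer$(v)$ would return at once, so the call is Finish$(v)$. This happens at most once.

4. *A child $w$, across a repulsive edge, is on $j$ at the second move but was not at the first.* The call of Answer$(w)$ that last brought it there ended in case (B), with $w$ and $v$ together. By (S2), $w$ stays stable whatever $v$ does. Its children stay answered until Finish$(w)$, so $w$ never moves again. This happens at most once for each child.

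The moves of $v$ thus split into at most $\deg(v)+1$ stretches, in each of which the marks strictly decrease. A mark is determined by a processor and a subset of the neighbors of $v$. This gives the bound $(d+1)2^dm$.

*Unbounded degree.* As in the heavy-path decomposition [9], call one child of $v$ with the largest subtree *heavy* and the others *light*. Fix a processor $j$, and let $N_v$ be the number of moves of $v$ to $j$.

A light child $w$ enters or leaves $j$ at most $2N_w+1$ times. Cut the descent at all these moments and between the stretches of $v$. Within one interval, the mark of a move of $v$ to $j$ depends only on whether the parent and the heavy child are counted. So there are at most four such moves in the interval. Since $\deg(v)$ is at most the number of light children plus two,

$$N_v\le4\Big(3+\sum_{w\text{ light}}(2N_w+2)\Big),\qquad\text{that is,}\qquad N_v+1\le13+8\sum_{w\text{ light}}(N_w+1).$$

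On unfolding this recurrence, a descendant reached from $v$ by a path of $t$ edges, all leading to light children, contributes $13\cdot8^t$. Each such edge at least halves the subtree size, so $t\le\log_2n$. Every module has at most one ancestor at each distance. Hence

$$\sum_vN_v\le13n\sum_{0\le t\le\log_2n}8^t<15n^4.$$

Summing over the $m$ processors gives the result. ∎

### 3.2 Nonuniform task assignment

An elementary example shows that Theorem 3 needs uniformity.

**Theorem 4** *For every $k\ge2$ there is a nonuniform instance with seven processors on a path of $k+1$ modules, and a start from which every descent to a local optimum has at least $2^{k-2}$ moves.*

**Proof:** Let the path be $u_0,\dots,u_k$, and identify the processors with the residues modulo 7. Let $s_i\in\{0,\dots,6\}$ be the residue of $2\pi(u_{i-1})-\pi(u_i)$. The $i$-th edge costs $3^{k-i}s_i$ if $s_i\le2$, and $3^k$ otherwise. The module $u_0$ costs $3^k$ away from processor 0, and all other execution costs are zero.

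Start with $\pi(u_0)=0$, $s_1=1$ and all other $s_i=0$. The cost is $3^{k-1}$. So during a descent $u_0$ never moves, and every $s_i$ stays at most 2.

A move of $u_i$ with $0<i<k$ lowers $s_i$ by some $\delta\in\{\pm1,\pm2\}$ and adds $2\delta$ to $s_{i+1}$ modulo 7. Keeping $s_{i+1}\le2$ forces $\delta=\pm1$ and an integer change of exactly $2\delta$. Such a move preserves $Q=\sum_i2^{k-i}s_i$. A move of $u_k$ lowers $Q$ by at most 2.

If $Q>0$, take the largest $i$ with $s_i>0$. Adding 1 to $\pi(u_i)$ is improving. Thus $Q$ must fall from $2^{k-1}$ to 0 before a local optimum is reached. ∎

If edge costs symmetric in the two processors are required, one can use separate sets of seven processors for the odd and the even modules.

## 4 Conclusion

On trees, uniform costs guarantee that a local optimum lies within polynomially many improving moves of every assignment. For bounded degree and a fixed number of processors, linearly many suffice. Nonuniform costs give no such guarantee. Yet the steepest, cyclic and random rules can all miss the short descents, even without interference. For the steepest rule, and for the first descent of the tabu search of [11], the change from polynomial to exponential length occurs exactly between two and three processors.

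The lower bounds use exponentially large integer costs, as any exponential bound must. Theorem 2 concerns the idealized rules from chosen starts, and does not cover the swaps and uphill moves of stochastic probe and simulated annealing. Theorem 3 bounds the length of a descent, and we do not claim that its construction, including the cancelled moves, takes polynomial time. We leave open whether three processors suffice in Theorem 2, and whether any of the three rules can be slow on a path with uniform costs.
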